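# Beyond low dispersion: the optimal convergence rate of a fixed set of mutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The descent of Teytaud, Jebalia and Auger reuses one set of $N$ mutations in $\mathbb R^d$, keeps the best offspring, and multiplies the step-size $\sigma$ by a constant $\eta$. If the optimum starts within distance $\sigma$, a condition on the dispersion of the set gives error at most $\sigma\eta^k$ at generation $k$. We ask how small $\eta$ can be if error $\Gamma\sigma\eta^k$ is accepted. We prove that:

- on the sphere function, for large $d$ and $13d\le N\le 2^d$, the best rate $\log(1/\eta)$ is of order $\frac1d\log\big(\frac Nd\min(\Gamma,d)\big)$;
- $13d$ fixed mutations therefore reach a rate of order $(\log d)/d$, whereas the best dispersion gives only $1/d$;
- $13d$ fixed mutations give linear convergence on a class of functions for which the dispersion condition requires $e^{\Omega(\sqrt d)}$ mutations;
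- the rate $(\log d)/d$ is also reached by an elitist descent with $O(d\log^2d)$ mutations.

## 1 Introduction

Evolution strategies usually draw new mutations at each generation and adapt their step-size from the outcome; see [1, 9] for their linear convergence. Teytaud, Jebalia and Auger [16] proposed a local operator which does neither. It uses a finite set $B$ and a ratio $\eta$, both fixed during a descent. On the sphere function, their Lemma 1 shows that the optimum never leaves the current ball if $\eta$ is at least the dispersion $\Delta(B)$. This is their reason for choosing $B$ with low dispersion.

Such one-step criteria are standard. Deterministic direct search is analysed through the cosine measure of its directions [7]. Dodangeh, Vicente and Zhang [6] showed that no choice of directions improves the factor $d^2$ in the resulting evaluation bounds. In quantized control, Bullo and Liberzon [4] design quantizers by minimizing a covering radius. Classical estimates on polytopes with few vertices [2, 5] limit the rate obtained from dispersion to order $\log(N/d)/d$, for $N\ge2d$.

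The known limit on the true rate is different. An algorithm which retains one of $N$ outcomes per generation has rate at most $(\log N)/d$ [15, 8]. Fresh Gaussian mutations with an ideally tuned step-size have a rate of that order [3]. When $N$ is proportional to $d$, the two estimates differ by an unbounded factor. Does dispersion describe what a fixed set can do, or only what a one-step proof can see?

We show that the answer depends on the prefactor $\Gamma$ in the error bound. For bounded $\Gamma$, low dispersion is optimal up to a constant factor. Beyond that, the prefactor buys a rate of order $(\log\Gamma)/d$, until the limit of [15] is reached in order of magnitude. We have found no earlier version of this trade-off.

The gain comes from timing. The step-size decreases slowly, so one mutation used at different generations provides a finely graded family of lengths. The information carried by timing is familiar in event-triggered control [10, 11]. There, as in data-rate theorems such as [13], the controller has memory and is not restricted to a fixed finite set of inputs. Here the only decision rule is to keep the best offspring, and many coordinates may need the same generation. We resolve these conflicts with two sorting sweeps, and we store a finite automaton in the search point. Encoding machines in piecewise affine maps is an old idea [12], which we realize with best-offspring selection alone. The matching upper bound uses Maurey's sampling argument [14].

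Section 2 gives the definitions and the algorithm, Section 3 proves the results, and Section 4 discusses their scope.

## 2 Definitions and properties

### 2.1 General definitions

We write $|\cdot|$ for the Euclidean norm, $U$ for the closed unit ball, $e_1,\dots,e_d$ for the standard basis, and $m=d-1$. The dispersion of a finite set $B\subset\mathbb R^d$ is
$$\Delta(B)=\sup_{z\in U}\min_{b\in B}|z-b|.$$
Throughout, $0<\eta<1$ and
$$\lambda=1/\eta,\qquad \mu=\lambda^2,\qquad h=d\log\lambda .$$
The constants $c$, $C$ and those hidden in $O(\cdot)$ are absolute.

### 2.2 The descent and its overshoot

The descent of [16] from $(x_0,\sigma,\eta)$ is
$$x_{k+1}=x_k+\sigma\eta^kb_k,\qquad b_k\in\arg\min_{b\in B}f(x_k+\sigma\eta^kb),$$
with ties broken arbitrarily. Suppose that $f$ has a unique minimizer $x^*$ and satisfies the growth condition of [16],
$$\alpha'|x-x^*|^\beta\le f(x)-f(x^*)\le\alpha|x-x^*|^\beta ,$$
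at all points evaluated. Put $\kappa=(\alpha/\alpha')^{1/\beta}$; the sphere function has $\kappa=1$. The normalized error $z_k=(x_k-x^*)/(\sigma\eta^k)$ then satisfies
$$z_{k+1}=\lambda(z_k+b_k),\qquad b_k\in B, \tag{1}$$
$$|z_k+b_k|\le\kappa\min_{b\in B}|z_k+b|. \tag{2}$$

**Run:** A sequence satisfying (1) and (2) is a *$\kappa$-run*.

**Stability:** The pair $(B,\eta)$ is *$(\Gamma,\kappa)$-stable* if every $\kappa$-run starting in $U$ remains in $\Gamma U$. In that case
$$|x_0-x^*|\le\sigma\quad\Longrightarrow\quad|x_k-x^*|\le\Gamma\sigma\eta^k\ \text{ for all }k.$$
We call $\Gamma\ge1$ the *overshoot*. The condition $\eta\ge\kappa\Delta(B)$ of [16] gives $(1,\kappa)$-stability, and $(1,1)$-stability is equivalent to $\eta\ge\Delta(B)$.

**Optimal rate:** $r(d,N,\Gamma)$ is the supremum of $\log(1/\eta)$ over all $(\Gamma,1)$-stable pairs with $\#B\le N$.

The full algorithm of [16] also requires $0\in B\subset U$. We impose this only in Section 3.4.

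### 2.3 Programs

A *program* acts on a vector $w\in\mathbb R^d$ and has a finite set $Q$ of states, with initial state $q_0$. Each state has its own options. An option $o$ consists of a *score* $\langle a_o,w\rangle+c_o$, a *move* $g_o\in\mathbb R^d$ and a next state $q_o$. Given a tolerance $0<\tau\le1$, there are two kinds of states.

- A **sign state** has two options, with $a_o=\pm e_d$ and $c_o=0$. An option is admissible if its score is within $\tau$ of the largest.
- In a **max state**, the $a_o$ are distinct elements of $\{0,\pm e_1,\dots,\pm e_m\}$. An option is admissible if its score is within $\tau+|w_d|$ of the largest.

One *instruction* chooses any admissible option $o$, replaces $w$ by $\mu(w+g_o)$, and goes to $q_o$. A *pause* is a max state with a single option, whose score and move are zero.

### 2.4 Algorithm

For a parameter $R$, put
$$\eta=R^{-1/(24d)},\qquad \tau=\frac1{50R},\qquad J=\lceil\log_2(\sqrt d/\tau)\rceil,$$
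$$A_1=12R^2,\qquad A_2=96R^3,\qquad A_3=2A_2\,\mu^{3m+2}.$$
Thus $\mu^{12d}=R$. The program $\mathcal P_R$ starts at Zero$_1$ and is given by the following table, where $1\le i\le m$, $1\le j\le J$ and $\ell\in\{1,2\}$.

| State | Score | Move | Next state |
|---|---|---|---|
| Zero$_j$ | $\pm w_d$ | $\mp\mu^{j-1}2^{-j}\sqrt d\,e_d$ | Zero$_{j+1}$, or Clip if $j=J$ |
| Clip | $\pm w_i$ | $\mp Re_i$ | Clip |
| | $2R$ | $0$ | Sweep$_1$ |
| Sweep$_\ell$ | $w_i$ | $-A_\ell e_i$ | two pauses, then Sweep$_\ell$ |
| | $-A_\ell/2$ | $0$ | Sweep$_2$ if $\ell=1$, Check if $\ell=2$ |
| Check | $-w_i$ | $0$ | Return |
| | $2R$ | $0$ | Zero$_1$ |
| Return | $-w_i$ | $A_3e_i$ | Check |
| | $A_3$ | $0$ | Check |

The two pauses of a sweep are shared by all $i$. There are $J+9$ states and $6m+2J+9$ options. A *round* lasts from one visit of Zero$_1$ to the next.

## 3 Results

### 3.1 Assumptions

**Assumption A.** $R_0\le R\le d^{1/5}$, where $R_0\ge4^{24}$ is a sufficiently large absolute constant.

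**Comments:** This assumption concerns only the construction. It makes $d$ large, and gives $\lambda\le1.001$ and $J=O(\log d)$. We have not optimized the constants.

### 3.2 Preliminary results

We begin with the upper bound, which does not use the selection rule (2).

**Lemma 1 (Speed limit).** *Let $\#B\le N$ with $d\le N\le2^d$. Suppose that every $z_0\in U$ starts some sequence (1) contained in $\Gamma U$. Then*
$$h\le\log N\qquad\text{and}\qquad h\le8+52\log(2\Gamma)+4\log(N/d).$$

**Interpretation:** When the overshoot is small, the exact date at which a mutation is used hardly matters. One can then count multisets of mutations instead of sequences.

PROOF:

1. By (1),
$$\sum_{t<n}\eta^tb_t=\eta^nz_n-z_0. \tag{3}$$
So $N^n$ balls of radius $\Gamma\eta^n$ cover $U$. Comparing volumes as $n\to\infty$ gives $h\le\log N$. In particular $\lambda\le2$.

2. Put $L=\log(2\Gamma)$ and $n=\lceil2L/\log\lambda\rceil$, so that $2L\le n\log\lambda\le3L$. Since $b_t=\eta z_{t+1}-z_t$, the unweighted partial sums are
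$$S_j=\sum_{t<j}b_t=z_j-z_0-(1-\eta)\sum_{t=1}^jz_t .$$
As $1-\eta\le\log\lambda$, we get $|S_j|\le\Gamma(2+3L)\le\Gamma e^{3L}$ for $j\le n$.

3. Let $T\in\{1,\dots,n\}$ be random, with $P(T>t)=\eta^t$ for $0\le t<n$. Then $E\,S_T$ is the left side of (3). Take $K=\lceil e^{12L}\rceil\le e^{13L}$ independent copies of $T$. The variance of an average shows that some outcome satisfies
$$\Big|\frac1K\sum_{i=1}^KS_{T_i}-E\,S_T\Big|\le\frac{\Gamma e^{3L}}{\sqrt K}\le\Gamma\eta^n.$$
This average is therefore within $2\Gamma\eta^n\le\eta^{n/2}$ of $-z_0$.

4. The average is a sum of $n$ elements of $\{jb/K:\ b\in B,\ 0\le j\le K\}$. This set has at most $KN+1$ elements, so there are at most $\binom{KN+n}{n}\le\big(e(1+KN/n)\big)^n$ such sums. Comparing volumes and using $n\ge d/h$ gives
$$h/2\le1+\log(1+hKN/d)\le1+\log(1+h)+13L+\log(N/d).$$
The inequality $\log(1+h)\le1+h/4$ completes the proof. □

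The next estimate is standard; we include a proof for completeness.

**Lemma 2 (Low dispersion).** *If $13d\le N\le2^d$, then $r(d,N,1)\ge\lfloor\log_3(N/d)\rfloor/(16d)$.*

PROOF: Put $n=\lfloor\log_3(N/d)\rfloor$. Split the coordinates into $\lceil d/n\rceil\le2d/n$ groups of size at most $n$. On the unit sphere of each group choose a maximal $1$-separated set, which has at most $3^n$ points. This gives at most $N$ unit vectors.

For every $z$, some group carries norm at least $|z|\sqrt{n/(2d)}$. One of our vectors $u$ thus has $\langle z,u\rangle\ge\gamma|z|$, where $\gamma^2=n/(8d)$. For $z\in U$,
$$|z-\gamma u|^2\le|z|^2-2\gamma^2|z|+\gamma^2\le1-\gamma^2 .$$
The vectors $\gamma u$ therefore have dispersion at most $e^{-\gamma^2/2}$. □

We now show that a descent can execute a program.

**Lemma 3 (Simulation).** *Let $\lambda\le1.001$, and consider a program with $10^4(2\#Q+1)\le m$. Let $W\ge\sqrt d$ bound all $|c_o|$ and $|g_o|$, and also bound $|w|$ along every execution started at $q_0$ with $|w|\le\sqrt d$. Let*
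$$\rho\ge10^4W,\qquad 1\le\kappa\le1+\tau/(4\rho).$$
*There is a set $B$, with two vectors per option and one further vector, such that every $\kappa$-run with $|z_0|\le\sqrt d/2$ remains in $2\rho U$.*

**Interpretation:** The normalized error is $w$ plus a long vector encoding the state. Only the mutations which cancel the current code are competitive, and among these the fitness reproduces the scores.

PROOF:

1. **Codes.** Choose disjoint blocks of $10^4$ coordinates among $1,\dots,m$. Their normalized indicators give orthonormal vectors $u_q,v_q$ for $q\in Q$, and one more vector $u$, reserved for Theorem 3. Their entries are at most $0.01$.

   A state $q$ has code $y_q=\sqrt3\rho\,u_q$. An option $o$ of $q$ has code
$$y_o=\rho(v_q-\sqrt2\,a_o)\ \text{ (sign state)},\qquad y_o=\rho(v_q-a_o+\gamma_oe_d)\ \text{ (max state)},$$
where $\gamma_o>0$ is chosen so that $|y_o|^2=3\rho^2-2\lambda\rho c_o$. Explicitly,
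$$\gamma_o^2=2-|a_o|^2+2\langle v_q,a_o\rangle-2\lambda c_o/\rho .$$
So $\gamma_o\in[0.989,1.011]$ if $a_o\ne0$, and $\gamma_o\in[1.414,1.415]$ if $a_o=0$.

2. **Inner products.** In units of $\rho^2$:
   - squared norms of codes are within $0.0003$ of $3$;
   - distinct state codes are orthogonal;
   - a state code and an option code have inner product at most $0.02$ in absolute value;
   - distinct option codes have inner product at most $2.45$ in absolute value.

   For the last item, two options of the same max state, one having $a_o=0$, give at most $1+0.01+1.011\cdot1.415$. All other pairs give at most $2.05$.

3. **Mutations.** The set $B$ contains the start vector $\eta y_{q_0}$ and, for each option $o$ of each state $q$,
$$b_o=\eta y_o-y_q,\qquad b_o'=\eta y_{q_o}-y_o+\lambda g_o .$$
In each of these two vectors, call the subtracted code the source $y^-$ and the other code the target $y^+$. Applying $b_o$ and then $b'_o$ in (1) gives
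$$y_q+w\ \longmapsto\ y_o+\lambda w\ \longmapsto\ y_{q_o}+\mu(w+g_o). \tag{4}$$

4. **The selected mutation has the right source.** Let $z$ be within $\lambda W$ of a code $y$. Then $z+b$ is within $0.002\rho$ of $y-y^-+y^+$. If $y^-=y$, this gives $|z+b|\le1.74\rho$.

   Suppose $y^-\ne y$. Exactly one of $y^-,y^+$ is a state code, so by step 2,
$$|y-y^-+y^+|^2\ge(8.999-2\cdot2.45-4\cdot0.02)\rho^2>4\rho^2 .$$
Hence $|z+b|\ge1.99\rho$. The same holds for the start vector, since $|y+y_{q_0}|^2\ge5.9\rho^2$. As $\kappa\le1.1$, condition (2) forces a mutation with source $y$.

5. **The selected option is admissible.** Let $z=y_q+w$ with $|w|\le W$. At a max state,
$$|z+b_o|^2=|\eta y_o+w|^2=K_0-2\eta\rho\big(\langle a_o,w\rangle+c_o-\gamma_ow_d\big),$$
where $K_0$ does not depend on $o$. At a sign state, it equals $K_0-2\sqrt2\,\eta\rho\langle a_o,w\rangle$. By (2), the selected value exceeds the minimum by at most
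$$(\kappa^2-1)(1.74\rho)^2\le2\eta\rho\tau.$$
The $\gamma_o$ differ by less than $1$, so the option is admissible.

6. **Start.** Every mutation other than the start vector has norm at least $2.4\rho$. So the start vector is selected at $z_0$, and $z_1=y_{q_0}+\lambda z_0$ with $|\lambda z_0|\le\sqrt d$. By induction, the run then follows (4) along an execution of the program. It stays within $\lambda W$ of a code. □

**Lemma 4 (One round).** *Under Assumption A, a round of $\mathcal P_R$ which starts with $|w|\le\sqrt d$ ends with $|w|\le\sqrt d$. The number $W=200R^4\sqrt d$ bounds $|w|$ throughout the round, as well as all $|c_o|$ and $|g_o|$.*

**Interpretation:** The first sweep leaves no large gap between the values of the coordinates. Because of this, the second sweep leaves no small gap, up to the tolerance. The shrinking Return move then meets the coordinates one at a time and cancels each almost exactly.

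PROOF: Let $t$ count the instructions executed in the round, and put $p=\mu^{-t}w$. At time $t$, a move $g$ adds $\mu^{-t}g$ to $p$. The rescaled scores are $\langle a_o,p\rangle+\mu^{-t}c_o$, with tolerance at most $\tau$ at sign states and $\tau+|p_d|$ at max states.

We analyse times $t\le12d$, for which $1/R\le\mu^{-t}\le1$. Step 7 shows that the round ends within this period.

1. **Zero.** After Zero$_j$ we have $|p_d|\le2^{-j}\sqrt d+\tau$. This follows by induction: the move has length $2^{-j}\sqrt d$, and it points towards $0$ unless $|p_d|\le\tau/2$. For the rest of the round, $|p_d|\le2\tau$ and all tolerances are at most $\nu=3\tau$. Below, "coordinate" means one of $1,\dots,m$.

2. **Clip.** Put $s=R\mu^{-t}\ge1$. A move is chosen only if the corresponding signed coordinate is at least $2s-\nu\ge s$. It then lowers $\sum_{i\le m}|p_i|$ by $s$. This sum is initially at most $d$, so the phase lasts at most $d+1$ instructions. At its end, $|p_i|\le2R+\nu\le3R$.

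3. **Each sweep sorts.** Suppose that $|p_i|\le A_\ell/(4R)$ on entering Sweep$_\ell$, and put $s=A_\ell\mu^{-t}$. Coordinates not yet moved in this sweep are at least $-s/4$. Those already moved are at most $-3s/4$. The exit score is $-s/2$, and $s/4>\nu$. So each coordinate is moved exactly once, and the sweep lasts $3m+1$ instructions.

   The entry condition holds for $\ell=1$ by step 2. It holds for $\ell=2$ because $3R+A_1\le24R^2$.

   The $k$-th value chosen is within $\nu$ of the $k$-th largest value at entry. For the lower bound, one of the $k$ largest values is still available. For the upper bound, each of the first $k$ values chosen is at least the $k$-th one minus $\nu$.

4. **After the first sweep.** Let $X_1\ge\dots\ge X_m$ be the values at entry, and let $s_k=s_1\mu^{-3(k-1)}\in[12R,A_1]$ be the lengths of the moves. Up to a permutation and errors of at most $\nu$, the new values are $\xi_k=X_k-s_k$. They satisfy
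$$\xi_{k+1}-\xi_k\le G:=(1-\mu^{-3})A_1 .$$
Moreover $s_1/s_m\ge R^{1/6}\ge2$, so $\xi_m-\xi_1\ge s_m-6R>0$.

   Let $\xi_1^*\ge\dots\ge\xi_m^*$ be the decreasing rearrangement. We claim that
$$\xi_k^*-\xi_{k+1}^*\le G. \tag{5}$$
The sequence $(\xi_k)$ cannot cross a longer gap upwards. To visit both sides of it, the sequence would have to start above and end below. This contradicts $\xi_m>\xi_1$.

5. **After the second sweep.** Let $s_k'=s_1'\mu^{-3(k-1)}\in[8A_1,A_2]$ be the lengths of its moves. Sorting does not increase uniform errors. So, up to a permutation and errors of at most $2\nu$, the *depths* $-p_i$ are now
$$D_k=s_k'-\xi_k^*\in\big[\tfrac34s_k',\tfrac54s_k'\big].$$
By (5), and since $\mu\le1.01$,
$$D_k-D_{k+1}\ge(1-\mu^{-3})(s_k'-A_1)\ge0.7(1-\mu^{-3})D_k\ge(1-\mu^{-2})D_k .$$
Thus
$$D_{k+1}\le\mu^{-2}D_k. \tag{6}$$

6. **Return.** Put $\theta_j=2s_1'\mu^{-2(j-1)}$ for $j\ge0$. By the choice of $A_3$, at the $j$-th visit of Return both the length of the move and the score for waiting equal $\theta_j$. Call a coordinate *pending* until it has received this move.

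   We prove by induction on the visits that a returned coordinate has $|p_i|\le1/R$. As long as this holds, such a coordinate is never chosen again at Return, because $\theta_j\ge2$. Pending depths exceed $2R+\nu$, while the exit score of Check lies in $[2,2R]$. So Check exits exactly when no coordinate is pending.

   Let $i$ be pending just before visit $j$. Let $j_0<j$ be the last visit at which the program waited, or $0$ if there is none. All coordinates pending at that time had depth at most $\theta_{j_0}+\nu$. For $j_0=0$ this follows from $D_k\le\frac54s_1'$.

   Since then, $n=j-j_0-1$ coordinates have been chosen, each of depth at least $-p_i-\nu$. Together with $i$, they give $n+1$ of the numbers $D_k$ in the interval $[-p_i-3\nu,\ \theta_{j_0}+3\nu]$. By (6),
$$-p_i\le\mu^{-2n}(\theta_{j_0}+3\nu)+3\nu\le\theta_{j-1}+6\nu. \tag{7}$$
If $i$ is chosen at visit $j$, we also have $-p_i\ge\theta_j-\nu$. After the move, therefore,
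$$|p_i|\le\theta_{j-1}-\theta_j+6\nu\le5A_2\log\mu+6\nu=\frac{40R^3\log R}{d}+\frac{0.36}R\le\frac1R,$$
using $d\ge R^5$ and $R\ge R_0$. This completes the induction.

7. **Duration and size.** If visit $j$ takes place, some coordinate is pending. Then (7) gives $\theta_{j-1}\ge\frac34s_m'-8\nu\ge s_m'/2$, so
$$2(j-2)\le3(m-1)+\frac{\log4}{\log\mu}\le3(m-1)+\frac d2 .$$
Check and Return thus take at most $4d$ instructions. The round takes at most
$$J+(d+1)+2(3m+1)+4d<12d .$$
At its end, all $d$ entries of $p$ are at most $1/R$ in absolute value, so $|w|\le\sqrt d$. Throughout, $|p|\le2A_2\sqrt d$, so $|w|\le192R^4\sqrt d$. The bounds on $c_o$ and $g_o$ follow from the table and $A_3\le192R^4$. □

### 3.3 The optimal rate

The lemmas fit together as follows:

- Lemmas 3 and 4 turn an overshoot $\Gamma\le d$ into a rate of order $(\log\Gamma)/d$;
- Lemma 2 turns additional mutations into a rate of order $\log(N/d)/d$;
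- Lemma 1 shows that no set does better, up to a constant factor.

**Theorem 1.** *Under Assumption A, there is a set $B$ of at most $13d$ mutations such that $(B,\eta)$ is $(\Gamma,\kappa)$-stable with*
$$\log\frac1\eta=\frac{\log R}{24d},\qquad\Gamma=R^5,\qquad\kappa=1+\frac1{R^6\sqrt d}.$$

PROOF: By Lemma 4, we may apply Lemma 3 to $\mathcal P_R$ with $W=200R^4\sqrt d$ and $\rho=10^4W$. The set has at most $2(6m+2J+9)+1\le13d$ elements. The stated $\kappa$ is allowed because $\tau/(4\rho)=1/(4\cdot10^8R^5\sqrt d)$. Multiplying the set by $2/\sqrt d$ gives overshoot $4\rho/\sqrt d=8\cdot10^6R^4\le R^5$. □

**Theorem 2.** *For all sufficiently large $d$, all $13d\le N\le2^d$ and all $\Gamma\ge1$,*
$$\frac cd\log\Big(\frac Nd\min(\Gamma,d)\Big)\ \le\ r(d,N,\Gamma)\ \le\ \frac Cd\log\Big(\frac Nd\min(\Gamma,d)\Big).$$
*The upper bound holds for every selection rule, even one which knows the optimum.*

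PROOF: The upper bound is Lemma 1. Put $\Gamma'=\min(\Gamma,d)$. Lemma 2 gives $r\ge c\log(N/d)/d$, which suffices if $\Gamma'<R_0^5$. Otherwise Theorem 1, with $R^5=\Gamma'$, also gives $r\ge(\log\Gamma')/(120d)$. Averaging the two bounds proves the claim. □

**Interpretation:** A descent spends $N/\log(1/\eta)$ evaluations to divide its error bound by $e$. By (3), stability forces $B$ to span $\mathbb R^d$ affinely, so $N>d$. Lemma 1 and Theorem 2 then show that the least cost over all fixed sets is of order
$$\frac{d^2}{\log(2\min(\Gamma,d))}.$$

Theorem 1 also enlarges the class of functions covered. With $R=R_0$, it gives bounded overshoot and rate $c/d$ for $\kappa=1+c/\sqrt d$. By volume, $\Delta(B)\ge N^{-1/d}$. For the same $\kappa$, the condition $\kappa\Delta(B)\le\eta<1$ therefore needs $N>\kappa^d=e^{\Omega(\sqrt d)}$.

This second gain requires $0\notin B$. Indeed, $\kappa|z+b|<|z|$ confines the direction of $z$ to a cap of angular radius $\arcsin(1/\kappa)$, whose normalized area is at most $\frac12\kappa^{1-d}$. If $0\in B$ and $\#B\le\kappa^{d-1}$, some ray avoids all these caps. On that ray a $\kappa$-run may select $0$ forever.

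### 3.4 Elitist descent

The gain in rate survives the conventions $0\in B\subset U$ of [16]. The new difficulty is that an elitist descent cannot jump to the first code. We steer the error towards a fixed ray and enter the program from there.

**Theorem 3.** *For all sufficiently large $d$ there is a set $B$, with $0\in B\subset U$ and $\#B=O(d\log^2d)$, which has the following property. Let $\log(1/\eta)=(\log d)/(120d)$. On the sphere function, every descent with $\sigma\ge e^{C\log^2d}|x_0-x^*|$ satisfies $|x_k-x^*|\le\sigma\eta^k$ for all $k$.*

By Lemma 1, every set of this size has $\log(1/\Delta(B))=O((\log\log d)/d)$.

PROOF: Take $R=d^{1/5}$, so that $h=(\log d)/120\ge1$. Apply Lemma 3 to $\mathcal P_R$ with $\kappa=1$, $W=200R^4\sqrt d$ and $\rho=10^4W/(1-\eta)$. Put
$$Y=\sqrt3\,\eta\rho,\qquad s=\rho(32\rho)^{-3h}.$$
Let $u$ be the reserved vector, and let $\phi_1,\dots,\phi_m$ be an orthonormal basis of $u^\perp$. Add two families of mutations:

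- **small vectors:** $0$, $su$, $s(u\pm\phi_i)$, and $\pm2^js\phi_i$ for $j\ge3$ with $2^js\le\sqrt d$;
- **entry vectors:** $\eta y_{q_0}-au$, for the multiples $a$ of $\sqrt d$ in $[\,Y-2\sqrt d,\ \lambda(Y+3\sqrt d)+\sqrt d\,]$.

There are $O(dh\log\rho)=O(d\log^2d)$ small vectors and $O(W/\sqrt d)=O(d)$ entry vectors.

1. **Step 1: the added vectors do not disturb the simulation.** All codes have norm within $W$ of $\sqrt3\rho$. During the simulation, a mutation with the right source gives $|z+b|\le\sqrt3\eta\rho+4W$. A small vector gives at least $\sqrt3\rho-4W$, which is larger. With an entry vector, $z+b$ is within $0.01\rho$ of $y+y_{q_0}-\sqrt3\rho u$, where $y$ is the current code. Its norm exceeds $2\rho$.

2. **Step 2: small vectors steer the run towards the ray of $u$.** Let $|z_0|\le s$. Write $z=\zeta u+z'$ with $z'\perp u$, and let $\chi=\max_i|\langle z,\phi_i\rangle|$. Consider the initial part of the run in which only small vectors have been selected and $\zeta\le2\rho$.

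   Before multiplication by $\lambda$, a selected small vector does not decrease $\zeta$. Nor does it increase any $|\langle z,\phi_i\rangle|$, by comparison with $0$ or $su$.

   While $\zeta<2s$, we claim that $\zeta\ge-s$ and $\chi-\zeta\le2s$. These bounds hold initially. They imply $\chi<4s$, so the vectors $\pm2^js\phi_i$ are worse than $0$. If $0$ is selected, comparison with $su$ and $s(u\pm\phi_i)$ gives $\zeta\ge-s/2$ and $\chi-\zeta\le s$. Otherwise $\zeta$ gains $s$, after which these same two inequalities hold. Multiplication by $\lambda\le2$ preserves the claim.

   If $\zeta<2s$ forever, the run stays in $2\rho U$. Otherwise, count time $t$ from the first moment when $\zeta\ge2s$. Then $\chi_0\le8s$ and $\zeta_t\ge2s\lambda^t$. We claim that
$$|z_t'|\le16s\sqrt d\,\lambda^{t(1-1/(3h))}\le\sqrt d/2. \tag{8}$$
The second inequality follows from $\lambda^t\le\rho/s$ and the choice of $s$. We prove the first by induction.

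   If $\chi_t<8s$, then $|z_{t+1}'|\le16s\sqrt d$. Otherwise a length $2^js\in(\chi_t/2,\chi_t]$ is available. The corresponding vector lowers $|z_t|^2$ by at least $\frac34\chi_t^2\ge\frac3{4d}|z_t'|^2$. The selected vector does at least as well, and it does not lower $\zeta_t^2$. Hence
$$|z_{t+1}'|\le\lambda e^{-1/(3d)}|z_t'|=\lambda^{1-1/(3h)}|z_t'|,$$
which proves (8).

3. **Step 3: the run enters the program.** Throughout step 2 we have $|z'|\le\sqrt d/2$ and $-s\le\zeta\le2\rho$. Each mutation from Lemma 3 has $|b|\ge1.7\rho$ and $|\langle b,u\rangle|\le0.02\rho$, so it is worse than $0$. For an entry vector,
$$|z+b|^2=|\eta y_{q_0}+z'|^2+(\zeta-a)^2 .$$
If $\zeta<Y-\sqrt d$, every entry vector is also worse than $0$. If $Y+2\sqrt d\le\zeta\le\lambda(Y+3\sqrt d)$, the best entry vector gives norm at most $Y+\sqrt d<\zeta$, and so beats every small vector.

   Once $\zeta\ge2s$, it grows geometrically and cannot jump over this last interval. An entry vector is therefore selected at a moment when $Y-\sqrt d\le\zeta\le\lambda(Y+3\sqrt d)$. It has $|\zeta-a|\le\sqrt d/2$. The next point is $y_{q_0}+w$ with $|w|\le\lambda\sqrt{d/2}\le\sqrt d$. By step 1 and the proof of Lemma 3, the run then remains in $2\rho U$.

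4. **Conclusion.** All mutations have norm at most $3\rho$. Divide them by $3\rho$. Then $0\in B\subset U$, and every run with $|z_0|\le s/(3\rho)$ stays in $U$. Finally, $\log(3\rho/s)=O(\log^2d)$. □

## 4 Discussions - Conclusions

On the sphere function, dispersion is the exact criterion for a descent with no overshoot, and it gives the right order of the optimal rate for bounded overshoot. With overshoot $d$, a fixed set of $O(d)$ mutations and a prescribed step-size attain, up to a constant factor, the best rate of any algorithm which retains one of that many offspring per generation.

These results are asymptotic, and we report no experiments. The constants put the construction far beyond practical dimensions, and it treats a unique optimum with $\kappa$ close to $1$. The optimal cost $d^2/\log d$ is relative to fixed sets: strategies which resample a small population use fewer evaluations on the sphere function [3].

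Two questions remain open. The first is the sharp constant: for $N=13d$ and $\Gamma=d$, we place $d\,r/\log d$ between $1/120$ and $1+o(1)$. The second is whether $O(d)$ mutations suffice in Theorem 3. Its extra factor $\log^2d$ is used only to reach the first code.
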